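# The minimax price of combining multiple robustness with the complete-case analysis in quantile regression

Claude

*Autonomous unpublished manuscript*

**Summary.** With data missing at random, quantile regression coefficients can be estimated at the root-$n$ rate in two situations. In the first, one of several parametric working models is correct. In the second, missingness depends only on the always observed regressors, so the complete-case analysis is valid. We show that one estimator cannot in general have both guarantees. With a continuous regressor and no bound on smoothness, uniform consistency over the union can fail for every estimator, even with a single working model. Now suppose that, in the second situation, the missingness probability and the conditional law of the other always observed variables are Hölder of orders $a,b\in(0,1]$ in $d$ regressors. The minimax rate is then $n^{-1/2}+n^{-2(a+b)/(d+2t)}$. Here $t=a+\min(a,b)$ if only the missingness is modelled, $t=b+\min(a,b)$ if only the data distribution is modelled, and $t=a+b$ if both are. The lower bounds hold whenever the working models contain specified simple submodels. The upper bounds hold for any finite collection of regular models under boundedness conditions, with an extra density condition in one regime and a logarithmic factor on one boundary.

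*Keywords*: Complete-case analysis; Minimax lower bound; Missing data; Multiple robustness; Quantile regression; $U$-statistic

## 1. Introduction

Discarding incomplete records does not always bias a regression. If the chance of being complete depends only on the regressors, the complete cases obey the same conditional quantile model as the population. This guarantee needs no model for the missingness and no smoothness. White and Carlin (2010) and Bartlett *et al.* (2014) discussed its practical importance for mean regression. Wei *et al.* (2012) worked under a mechanism of this kind in quantile regression.

When missingness also depends on the response or on auxiliary variables, the usual remedy is to model the missingness probability, the distribution of the missing variable, or both (Robins *et al.*, 1994). Multiply robust (MR) methods accept several models of each type and need only one to be correct (Han and Wang, 2013; Chan and Yam, 2014; Han, 2014). Han *et al.* (2019) developed such a method for quantile regression with missing covariates or missing responses.

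An analyst seldom knows which guarantee applies. In the data analysis of Han *et al.* (2019), the MR and inverse probability weighting (IPW) estimates of the treatment effect agree, and the complete-case estimate is larger. Either the complete-case analysis is biased or, sampling error aside, every working model is wrong. A natural improvement of their method would add "the complete-case analysis is valid" to the list of assumptions of which only one must hold. We determine how far this improvement can go.

Theorem 2 shows that without smoothness it is impossible in the uniform sense. For missing responses, one binary auxiliary variable and one logistic or normal linear working model are enough to cause the failure. Under Hölder conditions of order at most 1, theorems 1 and 2 give the minimax rate, subject to the conditions of Section 3. The rate depends on the types of working model used, but not on their fixed number. Theorem 3 gives one smooth distribution under which the MR, IPW and imputation estimators share a wrong limit while the complete-case analysis is consistent.

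The closest lower bounds concern other problems. Robins and Ritov (1997) and Robins *et al.* (2009) treated a mean with non-parametric nuisance functions. The exponent that we obtain for $t=a+b$ is the one in the latter paper. Shah and Peters (2020), Neykov *et al.* (2021) and Kim *et al.* (2022) studied the hardness of conditional independence testing. These results do not give ours, because here the two indistinguishable families must satisfy the regression model exactly, and each must lie in a class where root-$n$ estimation is possible. Yang *et al.* (2023) obtained tests that are valid under any one of several causal models, which does not require deciding which model holds.

We use several known devices. The pair statistics are related to the second-order estimators of Robins *et al.* (2008) and to the bias tests of Liu *et al.* (2020). The multiscale statistics come from goodness-of-fit testing (Ingster and Suslina, 2003), and the exponent for $t<a+b$ also arises in testing under adversarial losses (Tang and Yang, 2023). The lower bound conditions on the design and matches moments in small clusters, in the spirit of Shen *et al.* (2020).

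Section 2 describes the estimator, Section 3 states the bounds and Section 4 gives the example. Section 5 discusses limitations. All proofs are in Appendix A.

## 2. The method proposed

### 2.1. Setting

Let $V\in[0,1]^d$, $d\ge1$, be the always observed regressors, $W$ the other always observed variables, and $Z$ the variable that may be missing. We treat both regression scenarios of Han *et al.* (2019) and keep their labels.

- **Scenario (b), missing covariates:** $X=(1,V^{\rm T},Z^{\rm T})^{\rm T}$ and $W=Y$.
- **Scenario (c), missing responses:** $X=(1,V^{\rm T})^{\rm T}$, $Z=Y$, and $W=S$ is a vector of auxiliary variables.

The data are $n$ independent copies of $O=(V,W,R,RZ)$, where $R$ indicates that $Z$ is observed. We assume throughout that $P(R=1\mid V,W,Z)=\pi(V,W)$ and that the conditional $\tau$th quantile of $Y$ given $X$ is $X^{\rm T}\beta_0$. Put $\psi_\tau(r)=\tau-I(r<0)$ and $U(\beta)=X\psi_\tau(Y-X^{\rm T}\beta)$. For a continuous response,
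$$E\{U(\beta_0)\mid V\}=0. \tag{1}$$
If $\pi$ does not depend on $w$, equation (1) gives $E\{RU(\beta_0)\}=0$, which justifies the complete-case analysis.

There are $J\ge0$ working models for $\pi$ and $K\ge0$ for the conditional law $f(\cdot\mid v,w)$ of $Z$, with $J+K\ge1$. Given the smoothness orders $a$ and $b$ of condition 3 below, define
$$\rho_n=n^{-1/2}+n^{-2(a+b)/(d+2t)},\qquad 
t=\begin{cases}a+b,&J\ge1,\ K\ge1,\\ a+\min(a,b),&K=0,\\ b+\min(a,b),&J=0.\end{cases} \tag{2}$$
Let $h=2^{-\ell_n}$ be the largest power of $1/2$ not exceeding $n^{-2/(d+2t)}$.

### 2.2. The estimator

Split the sample into three parts of size $n'=\lfloor n/3\rfloor$, and let $\mathbb P_2$ and $\mathbb P_3$ denote averages over the second and third. The cells of level $\ell$ are the $2^{\ell d}$ dyadic cubes of side $2^{-\ell}$. For a function $\chi$ of two observations, put
$$\mathbb U_\ell[\chi]=\frac{2^{\ell d}}{n'(n'-1)}\sum_{i\ne i'}I(V_i\text{ and }V_{i'}\text{ share a cell of level }\ell)\,\chi(O_i,O_{i'}),$$
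where the sum is over the third part. Inside $\mathbb U_\ell$, subscripts 1 and 2 refer to the two arguments of $\chi$. Minimization over $\beta$ is over a finite $1/n$-net of the parameter space.

*Step 1*: on the first part, fit the working models to obtain $\hat\pi^j$ and $\hat f^k$. Let $m^k(v,w;\beta)$ be the mean of $U(\beta)$ when $Z$ is drawn from $\hat f^k(\cdot\mid v,w)$.

*Step 2*: let $I_{kk'}(v,w,z)=I\{\hat f^{k'}(z\mid v,w)>\hat f^k(z\mid v,w)\}$. Choose $\hat\jmath$ and $\hat k$ to minimize, respectively,
$$\max_{j'}\big|\mathbb P_2\{(R-\hat\pi^j)\,{\rm sgn}(\hat\pi^{j'}-\hat\pi^j)\}\big|,\qquad 
\max_{k'}\Big|\mathbb P_2\Big[R\Big\{I_{kk'}-\int I_{kk'}\,\hat f^k({\rm d}z\mid V,W)\Big\}\Big]\Big|.$$
This is minimum distance selection (Devroye and Lugosi, 2001). Put $\hat\pi=\hat\pi^{\hat\jmath}$ and $\hat m=m^{\hat k}$, with $\hat\pi=1$ if $J=0$ and $\hat m=0$ if $K=0$. Let $\tilde\beta$ minimize $|\hat\Psi(\beta)|$, where
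$$\hat\Psi(\beta)=\mathbb P_2\{RU(\beta)/\hat\pi+(1-R/\hat\pi)\hat m(\beta)\},$$
and let $\hat\beta_{\rm CC}$ minimize $|\mathbb P_2\{RU(\beta)\}|$.

*Step 3*: give each working model a score, with $U$ and $m^k$ evaluated at $\tilde\beta$. Suppose first that $t=a+b$. The score of the $k$th data distribution model is
$$\big|\mathbb U_{\ell_n}[R_1(U_1-m_1^k)+R_2m_1^k]\big|. \tag{3}$$
For the $j$th missingness model, write $\epsilon=R-\hat\pi^j(V,W)$ and $\Delta_i=\hat\pi^j(V_i,W_1)-\hat\pi^j(V_i,W_2)$ for $i=1,2$. Its score is
$$|\mathbb P_3(RU/\hat\pi^j)|+\big|\mathbb U_{\ell_n}[(\epsilon_1-\epsilon_2)\,{\rm sgn}(\Delta_1+\Delta_2)]\big|. \tag{4}$$
If $t<a+b$, use the scores of Section 2.3 instead. Let $\hat D$ be the smallest of the $J+K$ scores.

*Step 4*: let $\hat\beta$ be the point nearest to $\hat\beta_{\rm CC}$ in the closed ball with centre $\tilde\beta$ and radius $C_0\hat D$. The constant $C_0$ is that of inequality (11) in Appendix A.

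The score of a correct model is small, so $\hat\beta$ then stays near $\tilde\beta$. If the complete-case analysis is valid, every score bounds the error of $\tilde\beta$ up to a small remainder, so the ball nearly reaches $\hat\beta_{\rm CC}$.

### 2.3. Scores when $t<a+b$

Let $\sigma=\max(a,b)$. For a bounded function $g(O)$ with values in a separable Hilbert space, define
$$\hat\Lambda(g)=\sum_{\ell=0}^{\ell_n}2^{-\ell\sigma}\big(\mathbb U_\ell[\langle g_1,g_2\rangle]\big)_+^{1/2}.$$
There are two cases. If $J=0$ and $a>b$, replace score (3) by
$$|\mathbb P_3\{R(U-m^k)\}|+\hat\Lambda(m^k). \tag{5}$$
If $K=0$ and $a<b$, let $\nu$ be the measure in condition 6 below and put
$$\phi(v,w)=1+\int{\rm sgn}\{\hat\pi^j(v,w)-\hat\pi^j(v,w')\}\,\nu({\rm d}w').$$
Regarding $\phi(v,\cdot)$ as an element of $L_2(\nu)$, replace score (4) by
$$|\mathbb P_3(RU/\hat\pi^j)|+|\mathbb P_3\{\epsilon\,\phi(V,W)\}|+\hat\Lambda\{\epsilon\,\phi(V,\cdot)\}. \tag{6}$$

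## 3. Asymptotic results

### 3.1. Upper bound

Fix $M\ge1$. Write $d_{\rm TV}$ for total variation distance and $P_v$ for the law of $W$ given $V=v$. Positive constants $c$, $C$ and $C_0$ depend only on $\tau$, $M$, $J$, $K$, $a$, $b$ and the dimensions of $V$ and $X$.

*Condition 1.* The density of $V$ lies in $[1/M,M]$, the eigenvalues of $E(XX^{\rm T})$ are at least $1/M$, and $\pi\ge1/M$. The parameter space is $\mathcal B=\{|\beta|\le M\}$. In scenario (b), $|Z|\le M$.

*Condition 2.* The density of $Y$ given $X$ is at most $M$ everywhere, and at least $1/M$ within distance $1/M$ of $X^{\rm T}\beta_0$.

*Condition 3.* We have $\pi(v,w)=\pi(v)$, with $|\pi(v)-\pi(v')|\le M|v-v'|^a$ and $d_{\rm TV}(P_v,P_{v'})\le M|v-v'|^b$.

*Condition 4.* Members of the missingness models take values in $[1/M,1]$ and are $M$-Lipschitz in $v$. Members of the data distribution models are $M$-Lipschitz in $v$ for $d_{\rm TV}$ and have densities at most $M$. The densities are with respect to Lebesgue measure in scenario (c), and to a fixed probability measure $\mu$ on $\{|z|\le M\}$ in scenario (b).

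*Condition 5.* Let the fitting error $e$ of a model be the $L_2(P)$-norm of $\hat\pi^j-\pi$, or of $d_{\rm TV}\{\hat f^k(\cdot\mid V,W),f(\cdot\mid V,W)\}$. Whenever conditions 1 and 2 hold and the model is correct, $E(e)\le Mn^{-1/2}$.

*Condition 6.* For a known probability measure $\nu$, each $P_v$ has a $\nu$-density $p_v$ with values in $[1/M,M]$, and $\|p_v-p_{v'}\|_{L_2(\nu)}\le M|v-v'|^b$.

Conditions 4 and 5 concern the working models, and condition 5 is the parametric rate, required uniformly. The other conditions define two classes of distributions.

- $\mathcal M$ consists of those that satisfy conditions 1 and 2 and under which at least one working model is correct.
- $\mathcal C(a,b)$ consists of those that satisfy conditions 1–3. Only when $K=0$ and $a<b$ do we add condition 6.

Thus $\mathcal C(0,0)$ imposes no smoothness. No smoothness in $w$ is assumed anywhere.

**Theorem 1.** Under conditions 4 and 5, for $n\ge6$,
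$$\sup_{\mathcal M}E|\tilde\beta-\beta_0|+\sup_{\mathcal C(0,0)}E|\hat\beta_{\rm CC}-\beta_0|\le Cn^{-1/2}. \tag{7}$$
For $a,b\in(0,1]$,
$$\sup_{\mathcal M\cup\mathcal C(a,b)}E|\hat\beta-\beta_0|\le C\rho_n, \tag{8}$$
except that the right-hand side is multiplied by $\log n$ if $t<a+b$ and $\max(a,b)=d/4$.

### 3.2. Lower bound

Let $H$ be the joint law of a fair sign $T\in\{-1,1\}$ and a response $Y\mid T\sim N(T,1)$. We regard $H$ as a law for $(W,Z)$, and define $u$ and $s(W)=E_H(u\mid W)$, as follows.

| Scenario | $(W,Z)$ | $u$ | $s$ |
|---|---|---|---|
| (b) | $(Y,T)$ | $T$ | $\tanh Y$ |
| (c) | $(T,Y)$ | $(T-\tanh Y)/2$ | $\kappa T$ |

Here $\kappa=\{1-E_H(\tanh Y\mid T=1)\}/2>0$. We take the sample spaces of $W$ and $Z$ to be those in the table, and $\nu$ to be the law of $W$ under $H$.

*Condition 7.* If $J\ge1$, one missingness model contains the functions $\pi_\alpha(w)=1/\{2-2\alpha s(w)\}$ for $0\le\alpha\le1/4$. If $K\ge1$, one data distribution model contains the law of $Z$ given $W$ under $H$.

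In scenario (c), these are submodels of the logistic regression of $R$ on $(V,S)$ and of the normal linear regression of $Y$ on $(V,S)$. In scenario (b), the second is a submodel of the logistic regression of $Z$ on $(V,Y)$. The submodels themselves satisfy conditions 4 and 5 (Appendix A.3).

**Theorem 2.** Assume condition 7, and let $M$ be sufficiently large in terms of $\tau$ and $d$. For $a,b\in(0,1]$ and all large $n$,
$$\inf_{\check\beta}\sup_{\mathcal M\cup\mathcal C(a,b)}E|\check\beta-\beta_0|\ge c\rho_n,\qquad 
\inf_{\check\beta}\sup_{\mathcal M\cup\mathcal C(0,0)}E|\check\beta-\beta_0|\ge c,$$
where the infima are over all estimators. Both bounds persist if $V$ is known to be uniform and the linear quantile model is known to hold at every level.

Comparison with inequality (7) shows that the loss comes entirely from not knowing which class contains the truth. For $a=b=1$ the rate is $n^{-1/2}+n^{-4/(d+4)}$, so the root-$n$ rate is attainable exactly when $d\le4$.

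The types of working model matter when $a\neq b$. Take $d=3$, $a=1$ and $b=1/4$. Any fixed number of data distribution models can then be combined with the complete-case analysis at the root-$n$ rate. Adding the one-parameter model $\pi_\alpha$ slows the best rate to $n^{-5/11}$.

## 4. An example

Theorem 2 concerns worst cases that change with $n$. For the estimator of Han *et al.* (2019), one fixed distribution suffices. Take scenario (c) with $V$ uniform on $[0,1]$, and put $\lambda(v)=\sqrt2\cos(2\pi v)$, where $\pi$ in the cosine is the usual constant. Let
$$(S,Y)\mid V\sim[1+\{\lambda(V)/4-1/16\}u]\,H,\qquad P(R=1\mid V,S,Y)=\{1+\lambda(V)/4\}/2.$$
The complete-case analysis is valid. Let $q_\delta$ be the $\tau$th quantile of
$$\tfrac12(1-\delta\kappa)N(1,1)+\tfrac12(1+\delta\kappa)N(-1,1).$$
Since $E_H(u\mid Y)=0$, the response is independent of $V$ and $\beta_0=(q_0,0)^{\rm T}$.

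**Theorem 3.** Use the logistic model for $R$ and the normal linear model for $Y$, both with regressors $(1,V,S)$ and fitted by maximum likelihood. For any fixed number $L\ge1$ of imputations, the IPW, imputation and MR estimators of Han *et al.* (2019) converge in probability to $(q_{1/16},0)^{\rm T}$, and $q_{1/16}<q_0$.

Agreement among the adjusted estimators, together with disagreement with the complete-case estimator, therefore does not show which is biased. We make no claim about the particular data set that they analysed.

## 5. Discussion

Multiple robustness allows a larger class of missingness mechanisms than the complete-case analysis does, but it does not inherit the guarantee of that analysis. Theorem 2 shows that no change of weights or estimating equations can supply this guarantee uniformly at no cost. The theorem does not rule out pointwise consistency. It continues to hold if $\mathcal C(a,b)$ is enlarged to allow dependence on the missing covariate itself.

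The estimator of Section 2 was designed to establish the rate. It uses $a$, $b$ and $M$, and we have not studied its numerical performance. Any $\mathcal B$-valued estimator computed from the first two parts and satisfying the bound for $\tilde\beta$ in inequality (7) can replace $\tilde\beta$. We leave open the rates for smoothness above 1, the exact logarithmic factor on the boundary, and whether condition 6 can be dropped.

## Appendix A

### A.1. Three lemmas

**Lemma 1.** Under conditions 1 and 2, for $\beta\in\mathcal B$, we have $E\{|U(\beta)-U(\beta_0)|\mid V\}\le C|\beta-\beta_0|$. If $\omega\ge\omega_0>0$ is a bounded function of $(V,W,Z)$, then
$$|E[\omega\{U(\beta)-U(\beta_0)\}]|\ge c\,\omega_0|\beta-\beta_0|.$$

*Proof.* The difference $U(\beta)-U(\beta_0)$ vanishes unless $Y$ lies between $X^{\rm T}\beta_0$ and $X^{\rm T}\beta$. The upper density bound gives the first claim. Put $\gamma=\beta-\beta_0$. On that event, $\gamma^{\rm T}\{U(\beta_0)-U(\beta)\}=|X^{\rm T}\gamma|$. Since $|X^{\rm T}\gamma|\le C$,
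$$\gamma^{\rm T}E[\omega\{U(\beta_0)-U(\beta)\}]\ge\frac{\omega_0}{M}E\{|X^{\rm T}\gamma|\min(|X^{\rm T}\gamma|,1/M)\}\ge c\,\omega_0|\gamma|^2.\qquad\square$$

From now on a bar denotes conditional expectation given $V$, with fitted quantities held fixed.

**Lemma 2.** Under conditions 1–4, $|\bar m^k(v;\beta)-\bar m^k(v';\beta)|\le C|v-v'|^b$ for $\beta\in\mathcal B$ and almost all $v$ and $v'$.

*Proof.* The laws $P_v({\rm d}w)\hat f^k({\rm d}z\mid v,w)$ at $v$ and $v'$ are within $C|v-v'|^b$ in total variation. It remains to change $v$ to $v'$ inside the bounded function $U(\beta)$. The factor $X$ changes by $|v-v'|$. The indicator changes only if $|Y-X^{\rm T}\beta|\le M|v-v'|$, and this event has probability at most $C|v-v'|$ under the law at $v$. In scenario (c) this is because $\hat f^k\le M$. In scenario (b), bound $\hat f^k({\rm d}z\mid v,w)$ by $M\mu({\rm d}z)$ and use the bounded density of $Y$ given $V$. $\square$

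The next inequality is of a known type (Buja *et al.*, 1994).

**Lemma 3.** If $\Delta_1$ and $\Delta_2$ are independent and identically distributed and $\eta>0$, then
$$E\min(|\Delta_1-\Delta_2|,\eta)\le E\min(|\Delta_1+\Delta_2|,\eta).$$

*Proof.* Let $F(x)=P(|\Delta_1-x|\le\eta/2)$. By Fubini's theorem and the Cauchy–Schwarz inequality,
$$E(\eta-|\Delta_1+\Delta_2|)_+=\int F(x)F(-x)\,{\rm d}x\le\int F(x)^2\,{\rm d}x=E(\eta-|\Delta_1-\Delta_2|)_+.\qquad\square$$

### A.2. Proof of theorem 1

*The separate guarantees.* Condition on the first part of the sample. Let $\zeta$ be the largest deviation from its mean among the $J^2+K^2$ averages used for selection in step 2. Then $E(\zeta)\le Cn^{-1/2}$.

Suppose that missingness model $j$ is correct, with fitting error $e$. Its criterion is at most $e+\zeta$, and hence so is that of $\hat\jmath$. With $\varsigma={\rm sgn}(\hat\pi^j-\hat\pi)$ treated as a fixed function,
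$$E|\hat\pi^j-\hat\pi|=E\{(R-\hat\pi)\varsigma\}-E\{(R-\hat\pi^j)\varsigma\}\le2e+2\zeta.$$
If data distribution model $k$ is correct, the same argument with $I_{\hat kk}$ gives $E\{\pi\,d_{\rm TV}(\hat f^k,\hat f^{\hat k})\}\le2e+2\zeta$.

The population version of $\hat\Psi(\beta)$ differs from $E\{U(\beta)\}$ by
$$E\big[(\pi/\hat\pi-1)\{E(U(\beta)\mid V,W)-\hat m(\beta)\}\big].$$
In either case its norm is at most $C(e+\zeta)$, uniformly in $\beta$.

A uniformly bounded Vapnik–Chervonenkis subgraph class has expected uniform deviation at most $Cn^{-1/2}$ (van der Vaart and Wellner, 1996, theorems 2.6.7 and 2.14.1). This applies to the coordinates of $U(\beta)$ multiplied by a fixed bounded function. By Jensen's inequality the bound extends to $m^k(\beta)$, which is the conditional mean of $U(\beta)$ at an imputed value. Summing over the finitely many choices of models, we find that $\zeta'=\sup_\beta|\hat\Psi(\beta)-E\{U(\beta)\}|$ has mean at most $Cn^{-1/2}$ on $\mathcal M$.

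Lemma 1 and the definition of $\tilde\beta$ give $c|\tilde\beta-\beta_0|\le2\zeta'+C/n$. On $\mathcal C(0,0)$, the same argument applies to $\hat\beta_{\rm CC}$ with weight $\pi(V)$. This proves inequality (7).

*Reduction to three properties of the scores.* Condition on the first two parts. For a score $D$, let $D^\circ$ be its value when $\mathbb P_3$ and each $\mathbb U_\ell$ are replaced by their expectations. We shall prove that
$$E|D-D^\circ|\le C\rho_n, \tag{9}$$
$$D^\circ\le C(|\tilde\beta-\beta_0|+e)\quad\text{if the model is correct}, \tag{10}$$
$$|\tilde\beta-\beta_0|\le C_0(D^\circ+h^{a+b})\quad\text{on }\mathcal C(a,b),\text{ for every model}. \tag{11}$$
In the boundary case, inequality (9) has the extra factor $\log n$.

These imply inequality (8). On $\mathcal M$ we have $|\hat\beta-\beta_0|\le|\tilde\beta-\beta_0|+C_0\hat D$, and $\hat D$ is at most the score of a correct model. Now apply inequalities (7), (9) and (10) and condition 5. On $\mathcal C(a,b)$, inequality (11) gives
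$$|\hat\beta-\hat\beta_{\rm CC}|=(|\hat\beta_{\rm CC}-\tilde\beta|-C_0\hat D)_+\le|\hat\beta_{\rm CC}-\beta_0|+C_0\Big(h^{a+b}+\sum_D|D-D^\circ|\Big),$$
and $h^{a+b}\le\rho_n$.

To prove inequality (9) we use Hoeffding's formula. A $U$-statistic with symmetric kernel $\chi$ has variance at most
$$\frac4{n'}E\big[\{E(\chi\mid O_1)\}^2\big]+\frac2{n'(n'-1)}E(\chi^2). \tag{12}$$

*Scores (3) and (4).* Cells of level $\ell_n$ have probability at most $Mh^d$. After symmetrizing the kernels, bound (12) gives variance at most $C(n^{-1}+n^{-2}h^{-d})$. Since $t=a+b$, inequality (9) follows.

Let $E_*$ denote expectation over two independent observations, conditional on their sharing a cell of level $\ell_n$. The mean of $\mathbb U_{\ell_n}[\chi]$ is $E_*(\chi)$ multiplied by a number in $[1,M]$. Under $E_*$, the law of $O_1$ has a density with respect to $P$ that depends only on $V_1$ and lies in $[M^{-2},M]$.

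If model $k$ is correct, then $|E_*\{R_1(U_1-m_1^k)\}|\le Ce$. Equation (1) and lemma 1 also give
$$\|\bar m^k\|_{L_2(P)}\le C(|\tilde\beta-\beta_0|+e). \tag{13}$$
Since $|E_*(R_2m_1^k)|\le E_*|\bar m^k(V_1)|$, inequality (10) holds for score (3). If model $j$ is correct, then $|E(RU/\hat\pi^j)|\le C(|\tilde\beta-\beta_0|+e)$. Conditioning on $(V_1,W_1,V_2,W_2)$ bounds the mean of the pair term by $Ce$. So inequality (10) holds for score (4).

Now take a law in $\mathcal C(a,b)$. By symmetry of the pair,
$$E_*\{R_1(U_1-m_1^k)+R_2m_1^k\}=E_*\{\pi(V_1)U_1\}-\tfrac12E_*[\{\pi(V_1)-\pi(V_2)\}\{\bar m^k(V_1)-\bar m^k(V_2)\}].$$
By equation (1) and lemma 1, the first term has norm at least $c|\tilde\beta-\beta_0|$. By lemma 2, the second has norm at most $Ch^{a+b}$. This proves inequality (11) for score (3).

For score (4), write $p_{ii'}=\hat\pi^j(V_i,W_{i'})$. Given both $V$s and both $W$s, the mean of $\epsilon_1-\epsilon_2$ is $\Sigma-(\Delta_1+\Delta_2)/2$, where
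$$\Sigma=\pi(V_1)-\pi(V_2)-\tfrac12(p_{11}-p_{21}+p_{12}-p_{22}).$$
Within a cell, $|\Sigma|\le Ch^a$. Exchanging $W_1$ and $W_2$ leaves $\Sigma$ unchanged and reverses the sign of $\Delta_1+\Delta_2$. Hence $\Sigma\,{\rm sgn}(\Delta_1+\Delta_2)$ has mean 0 under $P_{V_1}\otimes P_{V_1}$. Its mean under $P_{V_1}\otimes P_{V_2}$ is therefore at most $Ch^{a+b}$ in absolute value, and so
$$E_*|\Delta_1+\Delta_2|\le2D^\circ+Ch^{a+b}. \tag{14}$$

Within a cell we also have $|\Delta_1-\Delta_2|\le\eta$, with $\eta=Ch^a$. Given the cell, replace the law of $(V_1,V_2,W_1,W_2)$ by the product of its four marginals. This moves the law by at most $Ch^b$ in total variation. It also makes $\Delta_1$ and $\Delta_2$ independent and identically distributed given $(W_1,W_2)$. Apply lemma 3 under the new law and change back. Both integrands are bounded by $\eta$, so
$$E_*|\Delta_1-\Delta_2|\le E_*|\Delta_1+\Delta_2|+Ch^{a+b}.$$
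Together with inequality (14), this gives $E_*|\Delta_1|\le2D^\circ+Ch^{a+b}$.

By equation (1), $U_1(\beta_0)/p_{12}$ has mean 0 given $(V_1,V_2,W_2)$. Also $|1/p_{11}-1/p_{12}|\le M^2|\Delta_1|$. Therefore
$$|E\{RU(\beta_0)/\hat\pi^j\}|\le E\big|E\{U(\beta_0)/\hat\pi^j\mid V\}\big|\le CE_*|\Delta_1|.$$
Finally, lemma 1 with weight $\pi/\hat\pi^j$ gives
$$c|\tilde\beta-\beta_0|\le|E\{RU(\tilde\beta)/\hat\pi^j\}|+|E\{RU(\beta_0)/\hat\pi^j\}|. \tag{15}$$
The first term is at most $D^\circ$, which proves inequality (11) for score (4).

*Scores (5) and (6).* Let $N=2^{\ell d}$ and $\hat T_\ell=\mathbb U_\ell[\langle g_1,g_2\rangle]$. Write $g_Q=E\{gI(V\in Q)\}$ for a cell $Q$ of level $\ell$. Then $T_\ell=E(\hat T_\ell)=N\sum_Q\|g_Q\|^2$, and the Cauchy–Schwarz inequality gives
$$\sum_Q\|g_Q\|\le T_\ell^{1/2}\le(ME\|\bar g\|^2)^{1/2}. \tag{16}$$
Put $\Lambda(g)=\sum_{\ell\le\ell_n}2^{-\ell\sigma}T_\ell^{1/2}$.

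Bound (12) gives ${\rm var}(\hat T_\ell)\le C(T_\ell/n+N/n^2)$. We bound $|(\hat T_\ell)_+^{1/2}-T_\ell^{1/2}|$ by $|\hat T_\ell-T_\ell|/T_\ell^{1/2}$ if $T_\ell\ge N^{1/2}/n$, and by $|\hat T_\ell-T_\ell|^{1/2}$ otherwise. In both cases its mean is at most $CN^{1/4}n^{-1/2}$. Thus
$$E|\hat\Lambda(g)-\Lambda(g)|\le Cn^{-1/2}\sum_{\ell\le\ell_n}2^{\ell(d/4-\sigma)}.$$
This is $O(n^{-1/2})$ if $\sigma>d/4$ and $O(n^{-1/2}\log n)$ if $\sigma=d/4$. If $\sigma<d/4$ it is $O(h^{a+b})$, because $t=2\min(a,b)$ makes $n^{-1/2}$ of order $h^{\min(a,b)+d/4}$. This proves inequality (9).

For inequality (10), inequality (16) gives $\Lambda(g)\le C(E\|\bar g\|^2)^{1/2}$. Use inequality (13) for score (5). For score (6), use $0\le\phi\le2$ and $\|\bar\epsilon\|_{L_2(P)}\le e$. The terms involving $\mathbb P_3$ are bounded as before.

For inequality (11), let $\chi(v)$ be a Hilbert-valued function that is bounded and Hölder of order $\sigma$, both with constant $M$. Let $\chi_\ell(v)$ be its value at the centre of the level $\ell$ cell containing $v$. Write
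$$\chi=\chi_0+\sum_{\ell=1}^{\ell_n}(\chi_\ell-\chi_{\ell-1})+(\chi-\chi_{\ell_n}).$$
The $\ell$th increment is constant on cells of level $\ell$ and has norm at most $C2^{-\ell\sigma}$. By inequality (16),
$$|E\langle g,\chi(V)\rangle|\le C\Lambda(g)+Ch^\sigma E\|\bar g\|. \tag{17}$$

For score (5), $\sigma=a$ and $g=m^k$. Lemma 2 and inequality (16) give $E|\bar g|\le T_{\ell_n}^{1/2}+Ch^b$. Taking $\chi$ to be $\pi(v)$ times a unit vector, we obtain $|E(Rm^k)|\le C\Lambda(g)+Ch^{a+b}$. Hence $|E(RU)|\le C(D^\circ+h^{a+b})$, and lemma 1 yields inequality (11).

For score (6), $\sigma=b$ and $g=\epsilon\phi(V,\cdot)$. The function $\bar\epsilon$ is Hölder of order $a$, since $a<b$. Also $\int\phi(v,\cdot)\,{\rm d}\nu=1$, so $|E\{\epsilon I(V\in Q)\}|\le\|g_Q\|$. It follows that
$$E\|\bar g\|\le2E|\bar\epsilon|\le2T_{\ell_n}^{1/2}+Ch^a.$$
Taking $\chi(v)=p_v$ in inequality (17) gives $|E(\bar\epsilon\bar\phi)|\le C\Lambda(g)+Ch^{a+b}$. Because $R$ is independent of $W$ given $V$,
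$$E\{{\rm cov}(\hat\pi^j,\phi\mid V)\}=E(\bar\epsilon\bar\phi)-E(\epsilon\phi)\le C(D^\circ+h^{a+b}).$$

Put $\Gamma(v)=\iint|\hat\pi^j(v,w)-\hat\pi^j(v,w')|\,\nu({\rm d}w)\nu({\rm d}w')$. For fixed $v$, $\phi$ is a non-decreasing function of $\hat\pi^j$. Their covariance is therefore half the double integral of a non-negative product of differences. Since $p_v\ge1/M$,
$${\rm cov}(\hat\pi^j,\phi\mid V=v)\ge M^{-2}\,{\rm cov}_\nu(\hat\pi^j,\phi)=\tfrac12M^{-2}\,\Gamma(v).$$
By equation (1), we may subtract $\int\nu({\rm d}w')/\hat\pi^j(V,w')$ from the weight $1/\hat\pi^j$ in $E\{RU(\beta_0)/\hat\pi^j\}$. Since $p_v\le M$, this bounds the norm of that expectation by $CE\{\Gamma(V)\}$. Inequality (15) now gives inequality (11). $\square$

### A.3. Proof of theorem 2

In both scenarios $|u|\le1$ and $E_H(u)=0$. Multiplying $H$ by $1+xu$, with $|x|<1$, does not change the law of $Y$ given the regressors. In scenario (b) this is because $u$ is a function of $Z$. In scenario (c) it is because $E_H(T\mid Y)=\tanh Y$.

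For $0\le\delta\le1/4$, put $G_\delta=(1-\delta s)H$. This law has the same conditional distribution of $Z$ given $W$ as $H$. With $V$ uniform and independent of $(W,Z)$, it satisfies the linear quantile model at every level; in scenario (b) this uses the fact that $Z$ is binary. Denote its coefficient at level $\tau$ by $\beta(\delta)$.

Passing from $H$ to $G_\delta$ changes the conditional distribution function of $Y$ at the old quantile by at least $c\delta$. In scenario (c) the change is $\delta\kappa\{\Phi(q_0+1)-\Phi(q_0-1)\}/2$, where $\Phi$ is the standard normal distribution function. In scenario (b), at the old quantile $q$ given $Z$, it is
$$-\delta\,{\rm cov}_H\{I(Y\le q),\tanh Y\mid Z\}\big/\{1-\delta E_H(\tanh Y\mid Z)\},$$
and the covariance is strictly negative. The densities are bounded, so
$$|\beta(\delta)-\beta(0)|\ge c\delta. \tag{18}$$

We use Le Cam's inequality in the following form. If two mixtures of sampling distributions have fixed parameter values $\beta(0)$ and $\beta(\delta)$, and are at total variation distance at most $1/2$, then every estimator has maximum risk at least $|\beta(\delta)-\beta(0)|/4$. Let $d_{\rm H}^2=\int(\sqrt p-\sqrt q)^2$. This quantity is subadditive over products, and $d_{\rm TV}\le d_{\rm H}$.

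The laws $H$ and $G_\delta$, each with $\pi=1/2$, belong to $\mathcal C(a,b)$ and satisfy $d_{\rm H}^2\le\delta^2$. Taking $\delta=n^{-1/2}/4$ gives the lower bound $cn^{-1/2}$. It remains to treat $4(a+b)<d+2t$. Since $t\le a+b$, this implies $2t<d$. The argument below includes the case $a=b=t=0$, which gives the second bound of the theorem.

*Construction.* In this proof, set
$$h=n^{-2/(d+2t)},\qquad A=c_0h^a,\qquad B=c_0h^b,\qquad\delta=AB,$$
where $c_0$ is a small constant. Note that $nh^d\to0$.

Choose a smooth function $\varphi$ supported in $(-1,1)^d$ with $\sum_{i\in\mathbb Z^d}\varphi(x-i)^2=1$. Such a function is obtained by normalizing a smooth bump that is positive on $[-1/2,1/2]^d$. With independent fair signs $\xi_i$, put
$$\lambda(v)=\sum_{i\in\mathbb Z^d}\xi_i\,\varphi(v/h-i).$$
Then $E_\xi\lambda(v)=0$ and $E_\xi\lambda(v)^2=1$ for every $v$. Moreover $|\lambda|\le C$ and $|\lambda(v)-\lambda(v')|\le C\min(1,|v-v'|/h)$.

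Let $u_\delta=u-E_{G_\delta}(u)$ in scenario (b) and $u_\delta=u-E_{G_\delta}(u\mid Y)$ in scenario (c). Then $|u_\delta-u|\le2\delta$, and multiplying $G_\delta$ by $1+xu_\delta$ preserves the law of $Y$ given the regressors. Take $V$ uniform and define three families, each indexed by the signs.

| Family | Law of $(W,Z)$ given $V$ | $\pi$ | Coefficient |
|---|---|---|---|
| C | $\{1+(B\lambda-\delta)u\}H$ | $(1+A\lambda)/2$ | $\beta(0)$ |
| F | $G_\delta$ | $(1+A\lambda)\pi_\delta$ | $\beta(\delta)$ |
| P | $(1+B\lambda u_\delta)G_\delta$ | $\pi_\delta$ | $\beta(\delta)$ |

For small $c_0$ and large $M$, all these laws satisfy conditions 1 and 2, and the linear model holds at every level. Family C satisfies conditions 3 and 6, because $\min(1,x)\le x^\gamma$ for $0\le\gamma\le1$. By condition 7, family F lies in $\mathcal M$ if $K\ge1$, and family P lies in $\mathcal M$ if $J\ge1$.

*One observation.* Take as reference the law of $O$ under $H$ with $\pi=1/2$ and $V$ uniform, and put $s_\delta=E_H(u_\delta\mid W)$. The densities of one observation are as follows.

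| Family | $R=1$ | $R=0$ |
|---|---|---|
| C | $(1+A\lambda)\{1+(B\lambda-\delta)u\}$ | $(1-A\lambda)\{1+(B\lambda-\delta)s\}$ |
| F | $1+A\lambda$ | $1-A\lambda-2\delta s$ |
| P | $1+B\lambda u_\delta$ | $(1-2\delta s)(1+B\lambda s_\delta)$ |

All are at least $1/2$ for small $c_0$. Because $\delta=AB$, averaging any row over the signs gives exactly $(1,\,1-2\delta s)$, at every $v$.

*A cluster of observations.* Write $\varrho=2R-1$ and $u^*=Ru+(1-R)s$. Up to remainders bounded by $C\delta$, the three densities are
$$1+\lambda(A\varrho+Bu^*),\qquad1+\lambda A\varrho,\qquad1+\lambda Bu^*.$$
Fix $r\ge2$ design points. Let $p_{\rm C}$, $p_{\rm F}$ and $p_{\rm P}$ be the products of the $r$ densities, averaged over the signs. The remainders contribute at most $C^rAB$ to each.

Expand the products of the leading parts. Every term in the difference between families C and F contains a factor $B$. The terms of total degree 1 in $(A,B)$ average to 0, since $E_\xi\lambda=0$. There are at most $3^r$ other terms. The same holds for families C and P with $A$ in place of $B$. Hence
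$$|p_{\rm C}-p_{\rm F}|\le C^rB(A+B),\qquad|p_{\rm C}-p_{\rm P}|\le C^rA(A+B), \tag{19}$$
with $C$ not depending on $c_0$.

Compare family C with family F if $J=0$, and with family P if $K=0$. If $J,K\ge1$, use F when $a\le b$ and P otherwise. By definition (2), the relevant bound in expression (19) is at most $2C^rc_0^2h^t$ in every case. Since $p_{\rm C}\ge2^{-r}$, the squared Hellinger distance for the cluster is at most $C^rc_0^4h^{2t}$.

*The whole sample.* Condition on $V_1,\ldots,V_n$, whose law is the same in all the families. Join two points if their distance in the maximum norm is less than $2h$. Different connected components involve disjoint sets of signs, so both mixtures factorize over the components. Components of size 1 contribute nothing to the Hellinger distance.

There are $r^{r-2}$ trees on $r$ labelled points, and each is present with probability at most $(4h)^{d(r-1)}$. The expected number of components of size $r$ is therefore at most
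$$\binom nr r^{r-2}(4h)^{d(r-1)}\le C^rn(nh^d)^{r-1}.$$
Since $nh^d\to0$, for large $n$ the two mixtures satisfy
$$d_{\rm H}^2\le c_0^4h^{2t}\sum_{r\ge2}C^rn(nh^d)^{r-1}\le Cc_0^4\,n^2h^{d+2t}=Cc_0^4.$$
Choose $c_0$ so that this is at most $1/4$. Le Cam's inequality and inequality (18) then give the lower bound $c\delta=cc_0^2\,n^{-2(a+b)/(d+2t)}$. $\square$

*The submodels satisfy conditions 4 and 5 for large $M$.* Condition 4 is immediate, with $\mu$ uniform on $\{-1,1\}$, and the data distribution submodel has nothing to fit. Estimate $\alpha$ by $\sum s_i(2R_i-1)/(2\sum R_is_i^2)$, truncated to $[0,1/4]$ and set to 0 if the denominator vanishes.

Let $\vartheta=E(s^2)$; if $\vartheta=0$ the fitting error is 0. The variable $s(2R-1-2\alpha Rs)$ has mean 0 and variance at most $C\vartheta$. The average of $Rs^2$ has mean at least $2\vartheta/5$, and by Chebyshev's inequality it is below $\vartheta/5$ with probability at most $C/(n\vartheta)$. Thus
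$$E(e)\le C\vartheta^{1/2}E|\hat\alpha-\alpha|\le Cn^{-1/2}+C\vartheta^{1/2}\min\{1,(n\vartheta)^{-1}\}\le Cn^{-1/2}.$$

### A.4. Proof of theorem 3

Let $P$ be the law of Section 4 and put $\delta=1/16$. Let $Q$ be the law under which $V$ is uniform and independent of $(S,Y)\sim G_\delta$, and $\pi=\pi_\delta(S)$. Under $Q$ both working models are correct, with zero coefficients on $V$, and the quantile coefficient is $\beta_Q=(q_\delta,0)^{\rm T}$. The mixture defining $q_\delta$ puts more weight on its lower component than that defining $q_0$, so $q_\delta<q_0$.

Since $\int\lambda=0$ and $\int\lambda^2=1$, the calculation for one observation in Appendix A.3 shows that $(R,S,RY)$ has the same law under $P$ and $Q$. Both laws are invariant under $V\mapsto1-V$. Hence, for every integrable $\chi$,
$$E_P\{X\chi(R,S,RY)\}=E_Q\{X\chi(R,S,RY)\}. \tag{20}$$
This remains true if $\chi$ also depends on independent simulation errors.

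We use the following standard fact (Newey and McFadden, 1994, theorem 2.7). If random convex functions converge pointwise in probability on an open convex set to a function with a unique minimizer there, then their minimizers converge to it. The three quantile estimators minimize weighted check losses, whose limits are strictly convex because $Y$ has a positive conditional density.

The logistic score, the normal equations and the variance equation, evaluated at the parameters of $Q$, are all covered by equation (20). The fitted models therefore converge under $P$ to $\pi_\delta(S)$ and $N(S,1)$. The limiting imputations are $S+\varepsilon_l$, with independent standard normal $\varepsilon_l$. The limiting IPW and imputation estimating functions at $\beta_Q$ are again covered by equation (20), and they have mean 0 under $Q$. Both estimators thus converge to $\beta_Q$.

The MR estimator gives complete case $i$ a weight proportional to $1/(1+\hat\rho^{\rm T}\hat g_i)$. Here $\hat\rho$ minimizes $-n^{-1}\sum_iR_i\log(1+\rho^{\rm T}\hat g_i)$, and $\hat g_i$ collects the centred fitted probability and the centred imputed estimating function. The $\hat g_i$ are bounded. By the Glivenko–Cantelli property of half-spaces, $n^{-1}\sum_i|\hat g_i-g_i|\to0$ in probability, where $g$ is the centred version of
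$$(\pi_\delta(S),\ \psi^*,\ V\psi^*)^{\rm T},\qquad\psi^*=\frac1L\sum_{l=1}^L\psi_\tau(S+\varepsilon_l-q_\delta).$$
The first coordinate converges uniformly in $i$.

We have $E(\pi_\delta)=1/2$, so $\rho_*=(2,0,0)^{\rm T}$ gives $1+\rho_*^{\rm T}g=2\pi_\delta$, which is bounded away from 0. By equation (20),
$$E_P(Rg/\pi_\delta)=E_Q(Rg/\pi_\delta)=E_Q(g)=0.$$
Thus $\rho_*$ is a stationary point of the limiting criterion. That criterion is strictly convex near $\rho_*$: given $(V,S)$ the variable $\psi^*$ is non-degenerate, so the coordinates of $g$ are linearly independent among the complete cases. Hence $\hat\rho\to\rho_*$ in probability. After rescaling, the weights converge uniformly to $1/\pi_\delta(S_i)$, and the MR estimator has the same limit as the IPW estimator. $\square$
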